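# Stability and uniqueness criteria for perturbed Bregman resolvent methods for a bifunction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study which Bregman kernels make the resolvent method for a monotone equilibrium problem stable when an additive perturbation is allowed. The setting is a reflexive Banach space of dimension at least two. We prove that the dual iterates are locally Lipschitz functions of their starting value, uniformly in the data, if and only if the kernel has a locally Lipschitz, coercive second derivative. For strongly convex kernels with Lipschitz gradient, we obtain necessary and sufficient series tests for stability and for uniqueness in the associated forced evolution problem. The stability test gives an exponential formula for three classes of bifunctions, including all those on finite-dimensional sets. For the normalized duality mapping of a uniformly smooth and uniformly convex space, uniqueness for all bifunctions and all integrable forcing terms characterizes Hilbert spaces.

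**Keywords:** bifunction; equilibrium problem; Bregman resolvent; doubly nonlinear evolution equation; exponential formula

## 1 Introduction and preliminaries

Let $E$ be a real reflexive Banach space with $\dim E\ge2$, and let $C\subset E$ be nonempty, closed and convex. For $F:C\times C\to\mathbb R$, write $EP(F)$ for the set of $x\in C$ with $F(x,y)\ge0$ for all $y\in C$. The word *bifunction* will always include the usual hypotheses:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

A lower semicontinuous convex function $f:C\to\mathbb R$ gives the bifunction $F_f(x,y)=f(y)-f(x)$.

A *kernel* is a differentiable convex function $h$ on an open convex set $U\subset E$ whose derivative $J_h:U\to E^*$ is a homeomorphism. Its conjugate $\psi$ is strictly convex and of class $C^1$ on $E^*$, with derivative $K=J_h^{-1}$. Put
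$$\phi_h(x,y)=h(x)-h(y)-\langle x-y,J_hy\rangle,\qquad D_v(w)=\psi(v+w)-\psi(v)-\langle Kv,w\rangle .$$
For $r>0$ and $x\in U$, at most one $z\in C\cap U$ satisfies
$$rF(z,y)+\langle y-z,J_hz-J_hx\rangle\ge0,\quad\forall y\in C. \tag{1.1}$$
When it exists, we denote it by $S_rx$. We consider the iteration
$$x_n=S_{r_n}y_n,\qquad y_n=J_h^{-1}(J_hx_{n-1}+g_n), \tag{1.2}$$
with prescribed $g_n\in E^*$. It is the implicit Euler scheme for
$$u(t)\in C\cap U,\qquad F(u(t),y)+\langle y-u(t),(J_hu)'(t)-g(t)\rangle\ge0,\quad\forall y\in C. \tag{1.3}$$
Here $g\in L^1(0,T;E^*)$. A *solution* is a function $u$ such that $J_hu$ is absolutely continuous and (1.3) holds almost everywhere. For $F=F_f$ and $C=E$, this is the doubly nonlinear equation $(J_hu)'+\partial f(u)\ni g$.

**Remark 1.1** In a uniformly smooth and uniformly convex space, $h=\frac12\|\cdot\|^2$ is a kernel. Then $J_h$ is the normalized duality mapping $J$, $2\phi_h$ is Alber's functional [1], and $S_r$ is the resolvent of Takahashi and Zembayashi [2]. The algorithm of Wang and Song [3] has the form (1.2), with $g_n$ computed from two relatively asymptotically nonexpansive mappings. Prescribed errors were studied by Eckstein [4].

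A *pair of orbits* consists of two sequences $\{x_n\}_{n=0}^m$, $\{x_n'\}_{n=0}^m$ satisfying (1.2) with the same $F,r_n,g_n$. We write $v_n=J_hx_n$ and $w_n=J_hx_n'-J_hx_n$. By (A2),
$$\langle K(v_n+w_n)-Kv_n,\,w_n-w_{n-1}\rangle\le0. \tag{1.4}$$
The *length* of the pair is $\ell=\sum(\|v_n-v_{n-1}\|+\|w_n-w_{n-1}\|)$. We call the pair *convex* if $F=F_f$ with $f$ convex and $1$-Lipschitz on $E$. Its *cost* is then $\sum(r_n+\|g_n\|)$, and its length is at most three times its cost.

A kernel is *regular* if $U=E$ and $h$ is strongly convex with Lipschitz gradient. In that case there is $L\ge1$ such that
$$\|Kv-Kv'\|\le L\|v-v'\|,\qquad \frac{\|w\|^2}{2L}\le D_v(w)\le\frac{L\|w\|^2}{2}. \tag{1.5}$$
For a regular kernel, define continuous functions on $E^*$ by
$$\kappa_n(z)=1+4^n\sup_{\|a\|,\|b\|\le2^{-n}}\|K(z+a+b)-K(z+a)-K(z+b)+Kz\|.$$
For a finite or infinite sequence $\mathbf z=(z_1,z_2,\dots)$ in $E^*$, with $z_0=0$, put
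$$\Sigma(\mathbf z)=\sum_n\Big(\|z_n-z_{n-1}\|+\frac1{\kappa_n(z_n)}\Big),\qquad \Theta_m=\inf_{z_1,\dots,z_m}\Sigma(z_1,\dots,z_m).$$

Convergence theorems such as those in [2–5] compare an orbit with a solution of the equilibrium problem; see [6, 7] for recent work on long-time behavior. In Hilbert space one can also compare two orbits, and this is the basis of the Crandall–Liggett theory [8]. For nonlinear $J_h$ much less is known. DiBenedetto and Showalter [9] proved uniqueness for doubly nonlinear equations when one operator is continuous, linear and self-adjoint and the sum is strictly monotone. They also gave examples of nonuniqueness. Otto [10] obtained uniqueness from the structure of a differential equation. A locally Lipschitz, positive definite Hessian is a standing assumption in [11], and third-order smoothness is used for uniqueness in rate-independent systems [12]. Ohta and Sturm [13] proved a related non-contraction theorem for heat flow on normed spaces.

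In this article we find conditions on the kernel that are both necessary and sufficient. The sufficiency proofs develop the classical relative entropy argument [14]. The necessity proofs are the main new part. We rotate the difference of two orbits at one place, rotate it back at another, and show that such round trips detect every third derivative of $\psi$. Rotation by many small steps is a familiar device; see, for example, Hundal [15].

We shall use the following known results.

**Lemma 1.2** [5, 16] *For a regular kernel, $S_rx$ exists for all $x\in E$ and $r>0$. For any bifunction, a point $p\in C$ belongs to $EP(F)$ if and only if $F(y,p)\le0$ for all $y\in C$.*

**Lemma 1.3** [17] *Let $Z\subset\mathbb R^d$ be nonempty, compact and convex. Every monotone subset of $\mathbb R^d\times Z$ lies in the graph of a monotone operator with closed graph whose values are all nonempty convex subsets of $Z$.*

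**Lemma 1.4** [18] *Let $Z$ be a compact convex subset of a Banach space $X$. Let $\Phi$ have closed graph and map $[a,b]\times X$ to nonempty convex subsets of $Z$. Then $y'\in\Phi(t,y)$ has a solution on $[a,b]$ for every initial value, and uniform limits of solutions are solutions.*

A *slice* is an affine subspace $z+P$ of $E^*$ with $2\le\dim P\le4$. By John's theorem, we may give $P$ a Euclidean norm with $\|p\|\le|p|\le2\|p\|$. In each of these dimensions, fix smooth radial functions $\eta,\zeta\ge0$, supported in the balls of radii $1/2$ and $1$, with $\int\eta=1$ and $\zeta\ge2|\nabla\eta|$. Put $\eta_\delta(p)=\delta^{-\dim P}\eta(p/\delta)$, and define $\zeta_\delta$ likewise.

Let $G_\delta(z)$ be the Hessian of $\psi*\eta_\delta$, where convolution and derivatives are taken along the slice. It is positive definite because $\psi$ is strictly convex. For positive definite forms on $P$, write
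$$|p|_G=G[p,p]^{1/2},\qquad \Gamma(G,G')=\max_{e,e'\ne0}\frac{|e|_G\,|e'|_{G'}}{|e'|_G\,|e|_{G'}} .$$

**Lemma 1.5** *Let $N\ge20$ be an integer.*

(a) *If $0<|e'|_G\le(1-10/N)|e|_G$, there are vectors $p_0=e,p_1,\dots,p_N=e'$ with decreasing $G$-norms such that*
$$G[p_i,p_{i-1}-p_i]\ge N^{-2}|p_i|_G^2. \tag{1.6}$$
*We call this a $G$-spiral.*

(b) *Let $\lambda=(1-10/N)^2\Gamma(G,G')$. For some $e\neq0$, a $G$-spiral followed by a $G'$-spiral leads from $e$ to $\lambda e$. We call this a round trip.*

*Proof* (a) Identify a $G$-Euclidean plane containing $e,e'$ with $\mathbb C$. Take $p_i=\gamma^ie$, where $\gamma^Ne=e'$ and $|\arg\gamma|\le\pi/N$. Then $|\gamma|\le1-10/N^2$ and $\cos\arg\gamma\ge1-5/N^2$. The left side of (1.6) equals $|p_i|_G^2(|\gamma|^{-1}\cos\arg\gamma-1)$, which proves the inequality.

(b) Choose $e,e'$ attaining $\Gamma(G,G')$, scaled so that $|e'|_G=(1-10/N)|e|_G$. Then $|\lambda e|_{G'}=(1-10/N)|e'|_{G'}$. Apply (a) twice. □

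**Lemma 1.6** *Fix a point $z$ of a slice and $\sigma,\delta>0$. Suppose that the eigenvalues of $H=(G_\delta*\zeta_\sigma)(z)$ lie in $[\mu,\Lambda\mu]$. Let $\Gamma$ be the maximum of $\Gamma(G_\delta(z'),G_\delta(z''))$ for $|z'-z|,|z''-z|\le\sigma$. Then*
$$\sigma\,|(\psi*\eta_\delta*\eta_\sigma)'''(z)|\le c_\Lambda\,\mu\,(\Gamma^2-1),$$
*where $c_\Lambda$ depends only on $\Lambda$.*

*Proof* Denote the third derivative by $\Xi$. For $|a|\le1$, integration by parts gives
$$H+\sigma\Xi[a,\cdot,\cdot]=\int G_\delta(z+q)\,(\zeta_\sigma-\sigma\partial_a\eta_\sigma)(q)\,dq .$$
The weight lies between $\frac12\zeta_\sigma$ and $\frac32\zeta_\sigma$.

Let $e,e'$ be $H$-orthonormal. The quotient $G_\delta[e,e]/G_\delta[e',e']$ is at most $1$ somewhere in the ball. Hence it is at most $\Gamma^2$ throughout the ball. Integrating against the above weight, and then exchanging $e$ and $e'$, we obtain
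$$\sigma\,|\Xi[a,e,e]-\Xi[a,e',e']|\le\tfrac32(\Gamma^2-1)|a|,\quad\forall a\in P.$$
The vectors $e_\pm=(e\pm e')/\sqrt2$ are also $H$-orthonormal. By symmetry of $\Xi$,
$$\Xi[e,e,e]=\big(\Xi[e,e,e]-\Xi[e,e',e']\big)+\tfrac12\big(\Xi[e',e_+,e_+]-\Xi[e',e_-,e_-]\big).$$
Thus $\sigma|\Xi[e,e,e]|\le\frac94(\Gamma^2-1)\mu^{-1/2}$ for every $H$-unit vector $e$. Rescaling and polarization finish the proof. □

We say that a step $w\to w'$ is *admissible at* $v$ if
$$\langle K(v+w')-Kv,\,w-w'\rangle>0.$$

**Lemma 1.7** *Suppose that $G_\delta(z)[p',p-p']>0$. Then uncountably many points $q$ of the slice, with $|q-z|\le\delta/2$, have the following property. Every neighborhood of $q$ in the slice contains, for each sufficiently small $\rho>0$, a point at which $\rho p\to\rho p'$ is admissible.*

*Proof* By convexity, $\nu=\partial_{p'}\partial_{p-p'}\psi$ is a signed Radon measure on the slice. It has no atoms, since its integral against a standard bump of height one and radius $s$ is $O(s^{\dim P-1})$. By hypothesis, $\nu^+$ charges the ball in question. So that ball contains uncountably many points $q$ of $\operatorname{supp}\nu^+$.

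Each neighborhood of such a point supports a smooth $\varphi\ge0$ with $\int\varphi\,d\nu>0$. The assertion follows from
$$\rho^{-1}\int\langle K(v+\rho p')-Kv,p-p'\rangle\varphi(v)\,dv\longrightarrow\int\varphi\,d\nu .\qquad\square$$

A *chain* consists of steps $w_{i-1}\to w_i$, admissible at *base points* $v_i$, and numbers $\varepsilon_i\in(0,1]$. The index runs either through $1,\dots,m$, in which case a starting point $v_0$ is also given, or through all $i\le0$. We require that the *travel* $\sum\|v_i-v_{i-1}\|$ be finite. Put
$$r_i=\|w_{i-1}-w_i\|/\varepsilon_i,\qquad Y_i=v_i+[w_{i-1},w_i],\qquad \beta=1+\sup\|v_i\|.$$
The chain is *separated* if, for every $i$,
$$\inf_{j\ne i}\ \inf_{v\in Y_i\cup\{v_i\}}\big\{D_v(v_j-v)-D_v(v_i-v)-\varepsilon_j\|Kv-Kv_j\|\big\}>0. \tag{1.7}$$

**Lemma 1.8** (a) *A finite separated chain gives a convex pair of orbits with the same $v_i,w_i$. Its cost is at most the travel plus $2\beta\sum r_i$.*

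(b) *Suppose that an infinite separated chain has $\sum r_i<\infty$, and that $w_i\to0$, $\varepsilon_i\to0$ as $i\to-\infty$. Then there are a Lipschitz convex $f$ on $E$ and $g\in L^1$ such that $(J_hu)'+\partial f(u)\ni g$ has two solutions starting at $K(\lim_{i\to-\infty}v_i)$.*

*Proof* Let $\xi_i$ be the unit vector in the direction of $w_{i-1}-w_i$, and let $2m_i=\langle K(v_i+w_i)-Kv_i,\xi_i\rangle>0$. Define
$$f_i(x)=\langle x,v_i\rangle-\psi(v_i)+\varepsilon_i\big(\langle x-Kv_i,\xi_i\rangle-m_i\big)^+,\qquad f=\sup_if_i .$$
The expression in (1.7) is a lower bound for $(f_i-f_j)(Kv)$. All the $f_i$ are $\beta$-Lipschitz. Hence $f$ is finite and $\beta$-Lipschitz, and $f=f_i$ near $K(Y_i\cup\{v_i\})$. By monotonicity of $K$, we have $\langle Kv-Kv_i,\xi_i\rangle\ge2m_i$ on $Y_i$. Therefore
$$\partial f=\{v_i\}\ \text{near }Kv_i,\qquad \partial f=\{v_i+\varepsilon_i\xi_i\}\ \text{near }K(Y_i). \tag{1.8}$$

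(a) Put $g_i=v_i-v_{i-1}+r_iv_i$. By (1.8), both $\{Kv_i\}$ and $\{K(v_i+w_i)\}$ satisfy (1.2) for $F_f$. Replace $f$ by $f/\beta$ and $r_i$ by $\beta r_i$.

(b) The closed convex hull $Z$ of the vectors $v_i$ and $v_i+\varepsilon_i\xi_i$ is compact. It contains the range of $\partial f$. Choose $0<\delta_i<\|w_i\|$ so that the second formula in (1.8) holds at $Kv$ whenever $\operatorname{dist}(v,Y_i)<2\delta_i$. Then choose $\tau_i>0$ with
$$\operatorname{diam}Z\sum_{j\le i}\tau_j\le\delta_i,\quad\forall i\le0.$$

Define $v(t)$ by moving linearly from $v_{i-1}$ to $v_i$ in time $\tau_i$ and then resting for time $r_i$. These intervals fill some $(0,T]$, and $v$ is absolutely continuous on $[0,T]$. Let $g-v'$ be a measurable selection of $\partial f(Kv)$. Then $Kv$ is one solution.

By Lemma 1.4, applied to $y=\int_0^tg-J_hu$, there is a solution $K(v+w)$ starting with $w=w_k$ at the end of the $k$th rest. It satisfies $w'\in Z-Z$. During the $i$th move, $w$ changes by at most $\tau_i\operatorname{diam}Z$. By induction, $w$ enters the $i$th rest within $\delta_i$ of $w_{i-1}$, and (1.8) then gives $w'=-\varepsilon_i\xi_i$ throughout that rest. Hence $\|w(T)-w_0\|\le\delta_0$.

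Extend these functions $w$ as constants back to time $0$. They are equi-Lipschitz and take values in one compact set. Letting $k\to-\infty$ along a subsequence, we obtain a solution with $w(0)=0$ and $w(T)\ne0$. □

**Lemma 1.9** *Let $h$ be regular. Let $k$ be the least integer with $2^k\ge2L$, and put $b_j=2^{-kj}$, $b_\infty=0$. Let $(v,w)$ be an absolutely continuous path of length $\ell=\int(\|v'\|+\|w'\|)$ satisfying*
$$\langle K(v+w)-Kv,w'\rangle\le\varepsilon\|w'\|\quad\text{a.e.} \tag{1.9}$$
*Suppose that $1\le j_0\le j_1\le\infty$, with $j_0$ finite, and that*
$$\|w(0)\|\le b_{j_1+1},\qquad 0\le\varepsilon\le b_{j_1}^2,\qquad \max\|w\|\ge b_{j_0}.$$
*Then some sequence $\mathbf z$ with $2kj_1$ terms satisfies $\Sigma(\mathbf z)\le\|v(0)\|+c_L(\ell+j_0)$.*

*Proof* Let $t_j$ be the first time at which $\|w\|=b_j$. For finite $j\in[j_0,j_1]$, let $\ell_j\ge b_j/2$ be the length of the path on $[t_{j+1},t_j]$. For $2kj\le n<2k(j+1)$, choose $z_n$ maximizing $\kappa_n$ on the compact set
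$$\{v(t)+\theta w(t):t_{j+1}\le t\le t_j,\ 0\le\theta\le1\}.$$

Put $s=2^{-n}\le b_j^2$. Divide this part of the path into at most $2\ell_j/s$ pieces of length at most $s$. Consider a piece with endpoints $(v,w)$ and $(\tilde v,\tilde w)$. Convexity, (1.5) and (1.9) give
$$D_{\tilde v}(\tilde w)-D_{\tilde v}(w)\le\langle K(\tilde v+\tilde w)-K\tilde v,\tilde w-w\rangle\le(\varepsilon+2Ls)s .$$
Splitting $\theta w$ into $b_j/s$ equal parts, we also find
$$D_{\tilde v}(w)-D_v(w)=\int_0^1\langle K(\tilde v+\theta w)-K\tilde v-K(v+\theta w)+Kv,w\rangle\,d\theta\le\kappa_n(z_n)\,s\,b_j^2 .$$
Sum over the pieces. Using (1.5) and $\kappa_n\ge1$, we get
$$\frac{3b_j^2}{8L}\le 2\ell_j(2+2L)\kappa_n(z_n)b_j^2 .$$
Thus $1/\kappa_n(z_n)\le c_L\ell_j$.

Set $z_n=0$ for $n<2kj_0$. We have $\|z_{2kj_0}\|\le\|v(0)\|+\ell+1$. Two points belonging to the index $j$ are at distance at most $\ell_j+2b_j$. For the adjacent indices $j,j+1$, the bound is $\ell_j+\ell_{j+1}+2b_j$. Each $j$ is used at most $2k$ times, so summation proves the lemma. □

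## 2 Main results

**Theorem 2.1** *Let $h$ be a kernel on a reflexive Banach space $E$ with $\dim E\ge2$. The following are equivalent.*

(i) *Every point of $U$ has a neighborhood $V$ and constants $M,\tau>0$ such that $\|w_m\|\le M\|w_0\|$ for all convex pairs of orbits starting in $V$ with cost at most $\tau$.*

(ii) *The kernel is twice Fréchet differentiable, $h''$ is locally Lipschitz, and $\inf_{\|a\|=1}h''(x)[a,a]>0$ for every $x\in U$.*

(iii) *Every point of $U$ has a neighborhood $V$ and constants $M,c$ such that $\|w_m\|\le Me^{c\ell}\|w_0\|$ for every bifunction and every pair of orbits of length $\ell$ contained in $V$.*

*In particular, a kernel satisfying* (i) *exists if and only if $E$ is isomorphic to a Hilbert space.*

*Proof* By the inverse function theorem, (ii) holds for $h$ exactly when the same properties hold for $\psi$.

Assume (ii). For a pair of orbits in a sufficiently small neighborhood, convexity and (1.4) give the first inequality below, and Taylor's formula gives the others:
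$$D_{v_n}(w_n)\le D_{v_n}(w_{n-1})\le D_{v_{n-1}}(w_{n-1})+c_1\|v_n-v_{n-1}\|\|w_{n-1}\|^2\le e^{c_2\|v_n-v_{n-1}\|}D_{v_{n-1}}(w_{n-1}).$$
Since $D_v(w)$ is locally comparable to $\|w\|^2$, (iii) follows. Convex pairs of small cost stay near their starting points, so (iii) implies (i).

Assume (i), with $M\ge1$. Take an open ball $B\subset E^*$ of radius at most one, centered at the image of the given point, whose double lies in $J_hV$. In the rest of the proof, $\lesssim$ allows constants depending only on $M$ and $\tau$. Fix a slice meeting $B$. For a large integer $N$, put $\sigma=1/N$ and $G=G_{\sigma^2}$.

*Step 1.* Let $c_0\in2B$ and $c_1,\dots,c_m$ be points of the slice, and let $p_0,\dots,p_m\in P$. We claim that
$$G(c_i)[p_i,p_{i-1}-p_i]>0\ \ (1\le i\le m),\qquad \sum_{i=1}^m(\|c_i-c_{i-1}\|+2\sigma^2)\le\frac\tau2$$
together imply $\|p_m\|\le M\|p_0\|$.

Lemma 1.7 supplies distinct points $q_i$ within $\sigma^2/2$ of $c_i$. Form a chain with $v_0=c_0$, $w_i=\rho p_i$, $\varepsilon_i=\varepsilon$ and base points close to the $q_i$. Since $D_{q_i}(q_j-q_i)>0$ for $i\ne j$, we can fix the neighborhoods and $\varepsilon$ so that the chain is separated for all small $\rho$. Its travel is at most $\tau/2$, and $\sum r_i\to0$ as $\rho\to0$. Lemma 1.8(a) and (i) prove the claim.

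*Step 2.* Apply Step 1 to one spiral, with all the $c_i$ equal. Since $1-10/N\ge1/2$, we obtain
$$|e|_{G(z)}\le2M|e'|_{G(z)}\qquad(z\in2B,\ \|e\|=\|e'\|=1). \tag{2.1}$$

Next, let $z\in B$ and $|z'-z|,|z''-z|\le\sigma$. Repeat the round trip for $G(z'),G(z'')$ a total of $k=\lfloor\tau/(20\sigma)\rfloor$ times, rescaling it each time. Each trip contributes at most $8\sigma$ to the sum in Step 1. Hence
$$\big((1-10\sigma)^2\,\Gamma(G(z'),G(z''))\big)^k\le M,$$
so $\Gamma(G(z'),G(z''))-1\lesssim\sigma$. Lemma 1.6 and (2.1) now give
$$|(\psi*\eta_{\sigma^2}*\eta_\sigma)'''(z)|\lesssim\Delta(\psi*\eta_{\sigma^2}*\zeta_\sigma)(z),$$
where $\Delta$ is the Laplacian of the slice. Let $\sigma\to0$. For Euclidean unit vectors $a,b,c$ we obtain
$$\pm\partial_a\partial_b\partial_c\psi\lesssim\Delta\psi \tag{2.2}$$
as distributions on the intersection of the slice with $B$.

*Step 3.* Mollifying (2.2) gives $|\nabla\log\Delta(\psi*\eta_\delta)|\lesssim1$ away from the boundary. These positive Laplacians converge to the nonzero, locally finite measure $\Delta\psi$. By the Arzelà–Ascoli theorem, $\Delta\psi$ is a positive function whose logarithm has Lipschitz constant $\lesssim1$. Therefore (2.2) shows that $\psi$ is $C^{2,1}$ on this part of the slice. By (2.1), all its second derivatives $\partial_a^2\psi(v)$ with $\|a\|=1$ are positive and mutually comparable. The constants do not depend on the slice.

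Fix $v_0\in B$ and a unit vector $a_0\in E^*$, and put $Q=\partial_{a_0}^2\psi(v_0)$. Given $v\in B$ and $a\in E^*$, use a slice through $v_0$ containing the directions $v-v_0,a,a_0$. This gives
$$Q\|a\|^2\lesssim\partial_a^2\psi(v)\lesssim Q\|a\|^2 .$$
The form $\partial_a\partial_b\psi(v)$ is symmetric and bilinear on $E^*$, since any three directions lie in a slice. A slice containing the directions $v'-v,a,b$, together with (2.2), gives
$$|\partial_a\partial_b\psi(v')-\partial_a\partial_b\psi(v)|\lesssim Q\|v'-v\|\|a\|\|b\|.$$
Thus $\psi$ has a Lipschitz, coercive second Fréchet derivative on $B$. This proves (ii).

Finally, the form $h''(x)$ in (ii) is an equivalent inner product. Conversely, every equivalent inner product gives a quadratic kernel. □

**Remark 2.2** Condition (ii) is a local, $C^{2,1}$ form of nondegenerate self-concordance [19]. Theorem 2.1 shows that this regularity, which is assumed in [11], is forced by stability. The restriction on the dimension is needed: on the line, (1.4) gives $|w_n|\le|w_{n-1}|$ for every kernel.

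We next drop the requirement of a Lipschitz estimate. For a regular kernel, call (1.2) *stable* if for all $R,\varepsilon>0$ there is $\delta>0$ such that every pair of orbits with $\|v_0\|\le R$, $\ell\le R$ and $\|w_0\|\le\delta$ satisfies $\|w_m\|\le\varepsilon$. Since $J_h$ is bi-Lipschitz, the initial and final distances may equally be measured in $E$.

**Theorem 2.3** *Let $h$ be a regular kernel on a reflexive Banach space $E$ with $\dim E\ge2$.*

(a) *Problem* (1.3) *has at most one solution for every bifunction, every $g\in L^1$ and every initial value if and only if*
$$\Sigma(\mathbf z)=\infty\quad\text{for every infinite sequence }\mathbf z\text{ in }E^*. \tag{2.3}$$

(b) *Iteration* (1.2) *is stable if and only if*
$$\lim_{m\to\infty}\Theta_m=\infty. \tag{2.4}$$

*If* (2.3) *fails, uniqueness fails for some $F_f$ with $f$ convex and Lipschitz on $E$. If* (2.4) *fails, stability fails for convex pairs of bounded cost. In finite dimensions,* (2.3) *and* (2.4) *are equivalent.*

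*Proof* If $Kv$ and $K(v+w)$ solve (1.3), then (A2) gives (1.9) with $\varepsilon=0$. Lemma 1.9, with $j_1=\infty$, proves sufficiency in (a).

For a pair of orbits, join $(v_{n-1},w_{n-1})$ to $(v_n,w_{n-1})$ and then to $(v_n,w_n)$ by segments. By (1.4) and monotonicity of $K$, this path satisfies (1.9) with $\varepsilon=0$. If stability failed, Lemma 1.9 would bound $\Theta_{2kj_1}$ independently of $j_1$. This proves sufficiency in (b).

For necessity, let $\mathbf z=(z_n)$ have $m\le\infty$ terms, with $\Sigma(\mathbf z)\le R$. We shall construct a separated chain. We first fix a large constant $\kappa_*=\kappa_*(L)$, and then a large integer $n_0=n_0(L,R)$. Constants in $\lesssim$ may depend on $L$ and $R$, but not on $n_0$ or $m$.

Call an index $n\in[n_0,m]$ *good* if $\kappa_n(z_n)\ge\kappa_*$. At most $R\kappa_*$ indices in this range are not good. For good $n$, let $n'$ be the next good index, or $n+1$ if there is none. Then $n'-n\le R\kappa_*+1$. Put $\rho_n=2^{-300n}$ and fix a unit vector $e_0\in E^*$.

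*Step 1: a polygon from $\rho_{n'}e_0$ to $\rho_ne_0$.* Let $n$ be good. Write
$$\kappa=\kappa_n(z_n),\qquad \sigma=4^{-n},\qquad N=1/\sigma,\qquad G=G_{\sigma^2}.$$
Choose $a,b,c\in E^*$ with $\|a\|,\|b\|\le2^{-n}$ and $\|c\|=1$ such that
$$\langle K(z_n+a+b)-K(z_n+a)-K(z_n+b)+Kz_n,\,c\rangle\ge\kappa\sigma/2 .$$
Take a slice through $z_n$ containing the directions $a,b,c,e_0$.

Replacing $\psi$ by $\psi*\eta_{\sigma^2}*\eta_\sigma$ changes $\partial_c\psi$ by at most $L\sigma$. Hence, if $\kappa_*\ge16L$, the third derivative of this smooth function has norm at least $\kappa/32$ at some point within $2^{1-n}$ of $z_n$. By (1.5), $L^{-1}\|p\|^2\le G[p,p]\le L\|p\|^2$. Lemma 1.6 therefore gives two points $z',z''$ within $\sigma$ of that point such that
$$1+c_1\sigma\kappa\le\Gamma(G(z'),G(z''))\le L^2,$$
where $c_1=c_1(L)>0$. For sufficiently large $\kappa_*(L)$, the corresponding round trip multiplies some vector $e$ by a factor
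$$\lambda\in[1+c_1\sigma\kappa/2,\ L^2].$$

Use a $G(z')$-spiral to go from $\rho_{n'}e_0$ to a positive multiple of $e$ of norm $\rho_{n'}/(2L)$. Repeat round trips until the norm first reaches at least $2L\rho_n$. Finish with a $G(z')$-spiral to $\rho_ne_0$. We call this polygon *stage $n$*.

It has $\lesssim1/(\sigma\kappa)$ spirals and $\lesssim\sigma^{-2}$ steps. All its vertices have norms comparable to $\rho_n$. Each step has a *center*, $z'$ or $z''$, at which (1.6) holds.

*Step 2: the base points.* Consider a step $p\to p'$ of stage $n$ with center $\bar z$. Let $\pi$ be the probability measure $\eta_{\sigma^2}(v-\bar z)\,dv$ on the slice. The third derivatives of $\psi*\eta_{\sigma^2}$ are $\lesssim\sigma^{-2}$. Thus, for large $n_0$,
$$\int\langle K(v+p')-Kv,p-p'\rangle\,d\pi(v)=G(\bar z)[p',p-p']+O(\sigma^{-2}\rho_n^3)\gtrsim\sigma^2\rho_n^2 .$$
The integrand is $\lesssim\rho_n^2$. So the step is admissible on a set of $\pi$-measure $\gtrsim\sigma^2$.

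We choose the base points one at a time, taking the stages in increasing order of $n$. At stage $n$, we require distance at least $\sigma^7$ from all previously chosen base points and from the polygonal line through $\mathbf z$. This line has length at most $R$, and there are $\lesssim\sigma^{-2}$ previous points. The excluded set is therefore covered by $\lesssim\sigma^{-7}$ balls of radius $2\sigma^7$. Since the slice has dimension at least two, each ball has $\pi$-measure $\lesssim\sigma^{10}$. The excluded measure is $\lesssim\sigma^3$, so an admissible point of $\operatorname{supp}\pi$ remains.

The base points of stage $n$ lie within $4\cdot2^{-n}$ of $z_n$. Each spiral contributes $\lesssim\sigma$ to the travel, so the travel in that stage is $\lesssim1/\kappa_n(z_n)$.

*Step 3: separation.* Each base point of stage $n$ has distance at least $2^{-210n}$ from every other base point. For points of stages $l\le15n$, this follows from the exclusion of previously chosen points. For $l>15n$, the exclusion of the polygonal line gives the lower bound $2^{-14n}-4\cdot2^{-15n}$.

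Concatenate the stages in decreasing order of $n$. Put $\varepsilon_i=2^{-211n}$ in stage $n$. In the finite case, start at the first base point.

Let $i\neq j$ and $d=\|v_i-v_j\|$. By the preceding paragraph, the ratios $\varepsilon_j/d$ and $\max_{v\in Y_i}\|v-v_i\|/d$ are uniformly small when $n_0$ is large. By (1.5), the expression in (1.7) is then at least $d^2/(16L)$. Thus the chain is separated. Its travel and its base points are bounded in terms of $L$ and $R$, and
$$\sum_ir_i\lesssim\sum_n2^{4n}\,2^{-300n}\,2^{211n}\lesssim1 .$$

If (2.3) fails, we may take $m=\infty$, and Lemma 1.8(b) gives nonuniqueness. If (2.4) fails, the nondecreasing sequence $\Theta_m$ is bounded. We may then take arbitrarily large finite $m$ with one $R$. Lemma 1.8(a) gives convex pairs of bounded cost whose initial differences tend to zero, while their final differences have norm at least $2^{-300(n_0+R\kappa_*)}$. Hence stability fails.

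Clearly (2.4) implies (2.3). If $\dim E<\infty$ and $\Theta_m$ is bounded, a diagonal limit of nearly minimizing sequences has finite $\Sigma$, by continuity of each $\kappa_n$. This proves the last assertion. □

**Remark 2.4** Condition (2.4) does not force $h\in C^2$. On $\mathbb R^2$, take a unit vector $e$, small $c>0$, $n_1=2$, $n_{j+1}=4^{n_j}$, $s_j=2^{-n_j}$, and
$$\psi(v)=\tfrac12|v|^2+c\sum_js_j^2\,\eta(v/s_j-e).$$
The Hessian has no limit at the origin. However, the first $j$ bumps have third derivatives $O(2^{n_j})$, and the others have gradients $O(2^{-n_{j+1}})$. So $\kappa_n\lesssim2^{n_j}$ for $n\le n_{j+1}/2$, which gives (2.4).

The same test gives convergence as the step size tends to zero.

**Theorem 2.5** *Let $h$ be a regular kernel satisfying* (2.4). *Let $F$ be a bifunction on $C$ with one of the following properties:*

(F1) *$C$ is finite-dimensional;*

(F2) *$F=F_f$ for a lower semicontinuous convex $f:C\to\mathbb R$;*

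(F3) *on each bounded subset of $C$, $F(x,y)\ge-M\|x-y\|$ for some $M$.*

*Then, for every $x\in C$, the limit*
$$\mathcal T(t)x=\lim_{n\to\infty}(S_{t/n})^nx,\qquad \mathcal T(0)x=x,$$
*exists in norm, locally uniformly in $t$. The maps $\mathcal T(t)$ form a semigroup with continuous orbits and common fixed point set $EP(F)$, and*
$$\phi_h(p,\mathcal T(t)x)\le\phi_h(p,x),\quad\forall p\in EP(F).$$
*Under* (F2) *or* (F3), *the orbit is the unique solution of* (1.3) *with $g=0$ starting at $x$. If $h''$ is Lipschitz and* (F3) *holds, the error is $O(n^{-1/2})$.*

*Proof* Fix $x\in C$ and $T>0$. For a partition $0=t_0<\dots<t_m=T$, put $r_j=t_j-t_{j-1}$, $x_0=x$ and $x_j=S_{r_j}x_{j-1}$. From (1.1) and (A2),
$$\phi_h(y,x_j)-\phi_h(y,x_{j-1})\le-r_jF(y,x_j),\quad\forall y\in C. \tag{2.5}$$
Each $F(y,\cdot)$ has a continuous affine minorant. Summing (2.5) with $y=x$ gives $\max\|x_j-x\|^2\lesssim1+\max\|x_j\|$. Thus all these sequences lie in one bounded set. In particular, the right side of (2.5) is at most $M_yr_j$, with $M_y\ge0$ independent of the partition.

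We claim that $\sum\|x_j-x_{j-1}\|$ is uniformly bounded, and that $\max\|x_j-x_{j-1}\|$ tends to zero with the mesh. Taking $y=x_{j-1}$ in (2.5) gives
$$\|x_j-x_{j-1}\|^2\lesssim-r_jF(x_{j-1},x_j).$$
Under (F3), we obtain $\|x_j-x_{j-1}\|\lesssim r_j$. Under (F2), we obtain $\sum\|x_j-x_{j-1}\|^2/r_j\lesssim1$. Either estimate proves the claim.

Under (F1), note that $\phi_h(y,x_j)-M_yt_j$ is bounded and nonincreasing. Let $y$ run through an affine basis contained in $C$, and subtract these sequences. It follows that the restriction of $J_hx_j$ to $\operatorname{span}(C-C)$ has uniformly bounded variation. By strong monotonicity, so does $x_j$. Suppose that steps of norm at least $\varepsilon>0$ occurred with $r_j\to0$. After passing to a subsequence, their starting points would converge to some $y\in C$. By (2.5), their endpoints would also converge to $y$, a contradiction.

Now take two partitions. Let $v$ and $v+w$ be the piecewise linear interpolants of the corresponding dual sequences. By (A2), they satisfy (1.9), with $\varepsilon$ equal to $2L$ times the largest dual step. Their lengths are bounded and $w(0)=0$. By Lemma 1.9 and (2.4), $\max\|w\|\to0$ as both meshes tend to zero. Hence $Kv$ converges uniformly to a continuous function $u:[0,T]\to C$, independent of the partitions. This gives the exponential formula.

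For the semigroup law, use partitions containing $s$. Compare the part of the orbit after time $s$ with the orbit starting at $u(s)$, using Theorem 2.3(b).

Lower semicontinuity, Fatou's lemma and (2.5) give
$$\phi_h(y,u(t))-\phi_h(y,u(s))\le-\int_s^tF(y,u(\theta))\,d\theta\qquad(s\le t). \tag{2.6}$$
Together with Lemma 1.2, this proves the assertions concerning $EP(F)$.

Under (F2) or (F3), the discrete estimates make $J_hu$ absolutely continuous. At each point of differentiability, (2.6) gives $F(y,u)+\langle u-y,(J_hu)'\rangle\le0$ for all $y\in C$. Lemma 1.2, applied to $F(x,y)+\langle y-x,(J_hu)'\rangle$, gives (1.3). Uniqueness follows from Theorem 2.3(a).

Finally, if $h''$ is Lipschitz, then so is $\psi''$. In that case (1.9) yields
$$\frac d{dt}D_v(w)\le\varepsilon\|w'\|+\langle K(v+w)-Kv-K'(v)w,v'\rangle\le\varepsilon\|w'\|+c\|v'\|D_v(w).$$
Gronwall's inequality gives $\|w\|\lesssim\sqrt\varepsilon$. Under (F3), $\varepsilon$ is at most a constant times the larger mesh. □

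Among moduli of continuity for $h''$, the exact threshold is Osgood's condition [20], even without forcing.

**Theorem 2.6** *Let $\omega$ be continuous, concave and strictly increasing on $[0,\infty)$, with $\omega(0)=0$. Consider regular kernels for which $h''$ exists and has a constant multiple of $\omega$ as a modulus of continuity.*

(a) *If $\int_0^1ds/\omega(s)=\infty$, every such kernel satisfies* (2.4).

(b) *If $\int_0^1ds/\omega(s)<\infty$, there are such a kernel on $\mathbb R^3$ and a bifunction satisfying* (F3) *for which* (1.3), *with $g=0$, has two solutions with the same initial value.*

*Proof* Since $\psi''(v)=h''(Kv)^{-1}$, the modulus condition may be imposed on $\psi''$ instead. Put $\omega_k=\omega(2^{-k})$. The integral and the series $\sum2^{-k}/\omega_k$ converge together. Part (a) follows from $\kappa_k\lesssim2^k\omega_k$.

For (b), let $s_k=20\sum_{j\ge k}2^{-j}/\omega_j$ and $I_k=[s_{k+1},s_k]$ for $k\ge k_0$. Take $k_0$ large, so that $\omega_{k_0}\le1$ and $s_{k_0}\le1/2$. Choose smooth functions $\alpha_k$ supported in the interior of $I_k$, with $0\le\alpha_k\le\omega_k$ and $\alpha_k=\omega_k$ on at least half of $I_k$. Choose a smooth $\theta$ on $(0,s_{k_0}]$ with $2^k\le\theta'\le2^{k+1}$ on $I_k$. Since $|I_k|\ge20\cdot2^{-k}$, we may arrange that
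$$|\alpha_k^{(i)}|\lesssim\omega_k2^{ik},\qquad|\theta^{(i)}|\lesssim2^{ik}\quad\text{on }I_k\qquad(1\le i\le3).$$

Put $\nu=(\cos\theta,\sin\theta)$ and $\nu^\perp=(-\sin\theta,\cos\theta)$. Let $\chi\in C_c^\infty(\mathbb R^2)$ equal one on the unit ball. On $\mathbb R\times\mathbb R^2$, define
$$\psi(s,z)=\tfrac12(s^2+|z|^2)-\sum_{k\ge k_0}\alpha_k(s)\chi(2^kz)\langle z,\nu(s)\rangle\langle z,\nu^\perp(s)\rangle .$$
The summands have disjoint supports. Their derivatives of order $i\le3$ are $O(\omega_k2^{(i-2)k})$. Since $\omega_k\min(1,2^kt)\le\omega(t)$, the Hessian has the required modulus. For large $k_0$, it is within $1/2$ of the identity. Thus $h=\psi^*$ is regular.

Write $\alpha=\sum\alpha_k$. For small $c>0$, put
$$\rho(s)=c\exp\Big(-s-\int_s^{s_{k_0}}\alpha\theta'\Big),\qquad z(s)=\rho(s)\nu(s),\qquad p(s)=-(1-s)z'(s).$$
We have $\int_{I_k}\alpha\theta'\ge10$, so $\rho\le ce^{-10(k-k_0)}$ on $I_k$. Direct calculation gives $K(s,0)=(s,0)$ and
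$$K(s,z(s))=(s+b(s),x(s)),\qquad b=\alpha\theta'\rho^2,\qquad x=\rho(\nu-\alpha\nu^\perp),\qquad\langle x,p\rangle=(1-s)\rho^2 .$$
Extend $z,b,x,p$ by zero at $s=0$. The derivatives of $b,x,p$ on $I_k$ are $O(4^k\rho)$. For sufficiently small $c$, these three functions are therefore $\frac12$-Lipschitz, and $\langle x,p\rangle\ge b^2/4$.

Consider the bounded set of pairs
$$\big((s,0),(s-1,0)\big),\qquad\big((s+b(s),x(s)),(s-1,p(s))\big),\qquad0\le s\le s_{k_0}.$$
It is monotone. For two members of the same family, with parameters $s,t$, the monotonicity product is at least $(s-t)^2/4$. For members of different families, it is
$$(s-t)^2+b(s)(s-t)+\langle x(s),p(s)\rangle\ge0.$$

Extend this set to an operator $A$ by Lemma 1.3. Then $F(u,y)=\max_{\xi\in Au}\langle y-u,\xi\rangle$ is a bifunction on $\mathbb R^3$ satisfying (F3). With $s(t)=1-e^{-t}$, both $K(s(t),0)$ and $K(s(t),z(s(t)))$ satisfy $-(J_hu)'\in Au$ while $s(t)\le s_{k_0}$. They start at zero and differ for $t>0$. □

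We finish with the geometry used in [2, 3]. No regularity assumption on the kernel is needed here.

**Theorem 2.7** *Let $E$ be uniformly smooth and uniformly convex, and let $h=\frac12\|\cdot\|^2$. Then* (1.3) *has at most one solution for every bifunction, every $g\in L^1$ and every initial value if and only if $E$ is a Hilbert space. In every other such space there are a Lipschitz convex $f$ and $g\in L^1$ for which*
$$(Ju)'+\partial f(u)\ni g,\qquad u(0)=0,$$
*has two solutions.*

*Proof* In a Hilbert space, (A2) makes the distance between two solutions nonincreasing.

Otherwise, by the parallelogram law, $E^*$ contains a plane $P$ on which $\psi=\frac12\|\cdot\|^2$ is not quadratic. For some $\delta$, two of the forms $G_\delta(z)$, $z\in P$, are not proportional. Indeed, if they were always proportional, Lemma 1.6 would give $\psi'''=0$ on $P$ as a distribution. For large $N$, Lemma 1.5(b) therefore gives a round trip $p_0,\dots,p_{2N}=\lambda p_0$ with $\lambda>1$. Put $\mu=\lambda^{-1/2}$.

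For its steps, choose nonzero points $q_i\in P$ by Lemma 1.7 so that all the points $\mu^kq_i$, $k\in\mathbb Z$, are distinct. Each choice has to avoid only countably many points. There is then $c>0$ such that any two of these points satisfy
$$\|q-q'\|\ge c\max(\|q\|,\|q'\|).$$
For sufficiently small $\rho$ and every $k\ge1$, choose $v_{i,k}$ in a fixed small neighborhood of $q_i$ so that $\rho\mu^kp_{i-1}\to\rho\mu^kp_i$ is admissible there. By homogeneity, the step
$$\rho\mu^{2k}p_{i-1}\to\rho\mu^{2k}p_i$$
is admissible at $\mu^kv_{i,k}$. Assign to it the number $\varepsilon\mu^k$, and concatenate these steps in decreasing order of $k$. The resulting chain has finite travel, and its numbers $r_i$ are summable.

Reindex the chain by $i\le0$. For $i\neq j$, put $d=\max(\|v_i\|,\|v_j\|)$. If the neighborhoods and $\rho$ are small, then $\|v_j-v\|\ge cd/2$ for $v\in Y_i\cup\{v_i\}$. Strict convexity, homogeneity and compactness in $P$ give $D_v(v_j-v)\ge c'd^2$, with $c'>0$ independent of $i,j,\rho$. The other two terms in (1.7) are $O(\rho d^2)$ and $O(\varepsilon d^2)$. Hence the chain is separated for small $\rho$ and $\varepsilon$. Its base points tend to zero, so Lemma 1.8(b) completes the proof. □

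**Remark 2.8** Theorem 2.7 applies to every non-Hilbert space covered by the weak convergence theorems of [2, 3], including two-dimensional ones. Thus weak sequential continuity of $J$ does not give uniqueness for (1.3). The necessity parts of Theorems 2.1, 2.3 and 2.7 use the perturbations $g_n$ or $g$. For the unforced problem, we have proved sufficiency and the sharpness statement in Theorem 2.6, but not a characterization of individual kernels.
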